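Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# A Two-Coordinate Proof of Michelot's Theorem on Projection onto the Canonical Simplex

**Abstract.** Michelot's projection algorithm rests on the following theorem: if the coordinates of a point sum to one, then its Euclidean projection onto the canonical simplex vanishes wherever the point is negative. We prove this directly from the definition of a nearest point, by one transfer between two coordinates, both of which improve. No multiplier, derivative, threshold formula, or variational inequality is used. The correctness of the algorithm and its termination within $n$ iterations in $\mathbb{R}^n$ then follow from Pythagoras' theorem.

**Key Words.** Quadratic programming, projection onto a simplex, variable fixing, exchange arguments.

## 1. Introduction

A standard way of projecting a point $c$ onto the canonical simplex is to ignore the sign constraints, fix at zero the variables that come out negative, and start again. This is the algorithm of Michelot (Ref. 1), one of the variable fixing methods of resource allocation (Refs. 2–3). It is justified by the main result of Ref. 1, Theorem 3.1, which says that the fixed variables do vanish at the solution. Michelot obtains this from the saddle-point theorem, by eliminating one multiplier and applying complementarity.

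The shortest argument that we know in the literature goes through the threshold formula for the projection $x^*$ (Refs. 4–5),

$$x_i^*=\max\{c_i-\tau,0\},\qquad i=1,\ldots,n. \tag{1}$$

When the $c_i$ sum to one, summing (1) gives $\tau\ge 0$, and the theorem follows. The work then lies in establishing (1). This is done with the Karush–Kuhn–Tucker conditions (Ref. 6), with Moreau's identity (Ref. 7), or by finding $\tau$ through the intermediate value theorem and then verifying optimality (Ref. 8, Lemma 14). Each of these routes characterizes the whole solution before locating any of its zeros.

In this note, we dispense with that characterization. If the theorem failed, one coordinate of $x^*$ would be too large and another too small, and a transfer from the first to the second would bring both closer to $c$.

Transfers between two coordinates are a classical device. The closest earlier work is the exchange criterion for separable convex allocation problems (Ref. 9; see Condition 1 of Ref. 10), from which the theorem can also be deduced. That criterion uses derivatives to weigh the gain in one coordinate against the loss in the other. Pairing an excess with a deficit is likewise familiar from the exchange axioms of discrete convex analysis (Ref. 11). Our point is that Michelot's hypothesis allows this pairing to be made between $x^*$ and $c$ itself, so that there is no loss to weigh. We have not found this proof in print, although so short an argument may have been noticed before.

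## 2. Preliminaries

The space $X=\mathbb{R}^n$ carries the usual inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Inequalities between vectors are read coordinatewise.

Given $S\subset X$ and $c\in X$, a *nearest point* of $S$ to $c$ is a solution of

$$\text{(P)}\qquad \min \|y-c\|,\quad y\in S.$$

One exists whenever $S$ is nonempty and compact. If $S$ is also convex, the nearest point is unique and is the projection $p_S(c)$. Our proofs apply to any nearest point, so they do not use uniqueness.

The following lemma is needed only for the algorithm, where it plays the role of Theorem 2.2 of Ref. 1.

**Lemma 2.1.** Let $c,z\in X$ satisfy $\langle y-z,z-c\rangle=0$ for all $y\in S$. Then, $c$ and $z$ have the same nearest points in $S$.

**Proof.** For $y\in S$, we have $\|y-c\|^2=\|y-z\|^2+\|z-c\|^2$, and the last term does not depend on $y$. $\square$

## 3. Location of the Projection on the Canonical Simplex

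We keep the notation of Ref. 1. Put $I_n=\{1,\ldots,n\}$ and, for $I\subset I_n$,

$$V_I=\Big\{x\in X\ \Big|\ \sum_{i=1}^n x_i=1,\ \ x_i=0\text{ for all }i\in I\Big\},$$

$$K_I=\{x\in V_I\mid x\ge0\}.$$

Thus, $K=K_\emptyset$ is the canonical simplex, and the sets $K_I$ are its faces. Both $V_I$ and $K_I$ are nonempty exactly when $I\ne I_n$.

The last assertion below is Michelot's theorem.

**Theorem 3.1.** Let $I\subset I_n$, $c\in V_I$, and $x^*=p_{K_I}(c)$. Then,

$$x_i^*\le\max\{c_i,0\},\qquad\text{for all } i\in I_n. \tag{2}$$

In particular, $x^*\in K_{I\cup\tilde I}$, where $\tilde I=\{i\notin I\mid c_i<0\}$.

**Proof.** Suppose that $x_i^*>\max\{c_i,0\}$. Since $x^*$ and $c$ have the same sum, $x_j^*<c_j$ for some $j$; and $j\notin I$, because both vectors vanish on $I$. Move the amount

$$\varepsilon=\min\{x_i^*,\ x_i^*-c_i,\ c_j-x_j^*\}>0$$

from coordinate $i$ of $x^*$ to coordinate $j$. The point stays in $K_I$, and both altered coordinates come strictly closer to those of $c$. Hence, $x^*$ was not a nearest point. $\square$

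## 4. Algorithm

**Description.** Let $c\in X$ be arbitrary, and write $n_I=n-|I|$.

**Step 1.** Start from $I=\emptyset$, $x=c$.

**Step 2.** Compute

$$\bar x_i=x_i-\Big(\sum_{j\notin I}x_j-1\Big)\Big/n_I\quad\text{for } i\notin I,\qquad \bar x_i=0\quad\text{for } i\in I. \tag{3}$$

**Step 3.** If $\bar x\ge0$, return $\bar x$. Otherwise, add to $I$ every $i$ with $\bar x_i<0$, put $x_i=\max\{\bar x_i,0\}$ for all $i$, and go to Step 2.

The description in Ref. 1 overwrites $c$ at the end of an iteration, whereas the accompanying formulas overwrite $x$. We have adopted the second reading, with the sum in (3) taken outside $I$, as projection onto $V_I$ requires.

**Convergence.** It suffices to follow the face $K_I$, which shrinks without ever losing the solution.

**Theorem 4.1.** For every $c\in X$, the algorithm above returns $p_K(c)$ after at most $n$ executions of Step 2.

**Proof.** Put $x^*=p_K(c)$. We show that $x^*\in K_I$ whenever Step 2 is entered. This is true for $I=\emptyset$.

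Assume that it holds at some iteration. Then, $I\neq I_n$, so $\bar x$ is well defined and lies in $V_I$. The coordinates outside $I$ have all undergone the same subtractions, so $\bar x_i-c_i$ has a common value $t$ for $i\notin I$. Therefore,

$$\langle y-\bar x,\bar x-c\rangle=t\sum_{i\notin I}(y_i-\bar x_i)=0,\qquad\text{for all }y\in K_I. \tag{4}$$

Since $x^*\in K_I\subset K$, it is a nearest point of $K_I$ to $c$, and hence to $\bar x$, by Lemma 2.1. If $\bar x\ge0$, then $\bar x\in K_I$, so the returned point is $x^*$. Otherwise, Theorem 3.1, applied to $\bar x$, shows that $x^*$ vanishes at every index added to $I$. This completes the induction.

Each iteration that does not stop enlarges $I$, and $I$ never equals $I_n$. Thus, there are at most $n-1$ such iterations. $\square$

**Implementation.** By (2), the indices with $\bar x_i=0$ may also be added to $I$ in Step 3. The proof of Theorem 4.1 is unchanged.

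## 5. Concluding Remarks

Ref. 1 closes by announcing an extension to the constraint $\sum_i\alpha_ix_i=1$, with all $\alpha_i>0$. Our proofs cover this case, once $V_I$ and $K_I$ are defined with the weighted sum. In Theorem 3.1, equality of the weighted sums again provides $j$ with $x_j^*<c_j$. We subtract $\varepsilon/\alpha_i$ from $x_i^*$ and add $\varepsilon/\alpha_j$ to $x_j^*$, where

$$\varepsilon=\min\{\alpha_ix_i^*,\ \alpha_i(x_i^*-c_i),\ \alpha_j(c_j-x_j^*)\}.$$

In the algorithm, the first formula of (3) becomes

$$\bar x_i=x_i-\alpha_i\Big(\sum_{j\notin I}\alpha_jx_j-1\Big)\Big/\sum_{j\notin I}\alpha_j^2 .$$

Then, $\bar x_i-c_i=t\alpha_i$ outside $I$, and the inner product in (4) equals $t\sum_{i\notin I}\alpha_i(y_i-\bar x_i)=0$. The rest is identical.

Finally, the proof of Theorem 3.1 uses only one property of the distance: it decreases when a coordinate error decreases. Consequently, for $c\in V_I$, the bound (2) holds for every minimizer over $K_I$ of

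$$\Phi(|x_1-c_1|,\ldots,|x_n-c_n|),$$

provided that $\Phi$ is strictly increasing in each argument. The function $\Phi$ need not be convex, separable, or continuous. This remark concerns Theorem 3.1 only, and not the algorithm.

In this generality, formula (1) is false. Take $I=\emptyset$, $c=(1,1,-1)$, and the objective $\sum_i|x_i-c_i|^{1/2}$. By (2), every minimizer has $x_3=0$. On that edge, the objective equals $1+\sqrt{x_1}+\sqrt{x_2}$, so the minimizers are $(1,0,0)$ and $(0,1,0)$, whereas (1) would force $x_1=x_2$. The transfer argument thus needs strictly less structure than the proofs based on (1).
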